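# An elementary convergence proof for a smoothing Newton method for variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality problem on a product of closed convex sets, defined by a continuously differentiable generalized $P_0$-function on $\mathbb R^n$ and having a nonempty bounded solution set. Sun and Qi proved that a regularized smoothing Newton method generates a bounded sequence whose accumulation points solve the problem. In this paper we give a short, self-contained proof of their theorem. One inequality, the blockwise firm nonexpansiveness of the smoothed projection, replaces their matrix analysis. One minimization over a ball replaces the degree theory of weakly univalent functions, and no mountain pass theorem is used. We also give short proofs of their results on convolution and, under their nonsingularity and remainder assumptions, on the rate of convergence.

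*Keywords:* Variational inequalities; Smoothing Newton method; Generalized $P_0$-function

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The variational inequality problem (VIP) asks for a point $x^*\in X$ with

$$(x-x^*)^{\mathrm T}F(x^*)\ge 0\quad\text{for all }x\in X. \tag{1.1}$$

If $\Pi_X$ denotes the Euclidean projection onto $X$, the solutions of (1.1) are exactly the zeros of

$$W(x):=x-\Pi_X[x-F(x)]. \tag{1.2}$$

Sun and Qi [14] smoothed $\Pi_X$ by convolution, added a Tikhonov term to $F$, and applied the squared smoothing Newton method of Qi, Sun and Zhou [10]. Their main convergence result is [14, Theorem 4.4]. It states that the iterates are bounded and accumulate only at solutions, provided that $F$ is a generalized $P_0$-function and the solution set is nonempty and bounded. The purpose of this paper is to prove that theorem by elementary calculus.

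The proof in [14] diagonalizes the Jacobian of the smoothed projection and introduces quasi $P_0$-matrices to obtain nonsingularity. It then combines a level set theorem, the convergence theorem of [10], the weak univalence [7] of the reformulation, and a theorem of Ravindran and Gowda [11] that rests on degree theory. For complementarity problems, Facchinei and Kanzow [4] obtained boundedness of regularized solutions from the mountain pass theorem instead. See [8,13] for related boundedness results for Newton methods, and [6] for the general theory. We know of no earlier proof of the theorem that avoids both degree theory and the mountain pass theorem.

Our proof makes two changes. First, we work with an inequality between values of the smoothed projection, rather than with its Jacobian. This inequality gives injectivity, nonsingularity and coercivity of the regularized residual. Second, we observe that a smooth injective map with nonsingular Jacobian needs no topological argument: minimizing a residual over a ball produces a preimage in the ball, and injectivity identifies that preimage with the iterate.

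The individual devices have earlier sources. Enclosing the solution set by a boundary on which the residual is bounded away from zero is the common starting point of [4,11]. The interior minimum comes from the textbook proof of the inverse function theorem [12, Theorem 2-11]. The separation of bounded from unbounded blocks follows [4] and [14, Theorem 2.8], and the descent and local estimates follow [10]. All of these steps are proved below.

Section 2 fixes the notation. In Section 3 we study the smoothed equations, and in Section 4 we prove convergence. The complete proof of the main result, Theorem 4.4, consists of Propositions 3.2–3.4, Theorem 4.3 and one further estimate. Theorems 3.5 and 4.5 treat convolution and the local rate, and are not used in that proof. Section 5 contains some remarks.

## 2. Preliminaries

### 2.1. Generalized $P_0$-functions

Throughout the paper,

$$X=X_1\times\cdots\times X_m, \tag{2.1}$$

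where each $X_j\subseteq\mathbb R^{n_j}$ is nonempty, closed and convex. The case $m=1$ is allowed. We partition vectors accordingly as $u=(u_1,\dots,u_m)$, and write $\langle u,v\rangle_j:=u_j^{\mathrm T}v_j$ and $\|u\|_j:=\|u_j\|$.

Following Facchinei and Pang [5], we call $F$ a *generalized $P_0$-function* if for all $x\ne y$ in $\mathbb R^n$ there is an index $j$ with $x_j\neq y_j$ and $\langle x-y,F(x)-F(y)\rangle_j\ge0$. This is the hypothesis called "generalized $P_0$-function on $L(X)$" in [14]. Put $F_\varepsilon(x):=F(x)+\varepsilon x$. For $\varepsilon>0$, the same index satisfies

$$0<\varepsilon\|x-y\|_j^2\le\langle x-y,F_\varepsilon(x)-F_\varepsilon(y)\rangle_j. \tag{2.2}$$

The projection onto $X$ acts block by block, and each $\Pi_{X_j}$ is firmly nonexpansive [15]. That is,

$$\|\Pi_X(u)-\Pi_X(v)\|_j^2\le\langle \Pi_X(u)-\Pi_X(v),u-v\rangle_j\quad\text{for all }u,v,j. \tag{2.3}$$

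### 2.2. Convolution

A *kernel* is a measurable function $\Phi:\mathbb R^n\to\mathbb R_+$ with integral one. The convolution smoothing of $H:\mathbb R^n\to\mathbb R^p$ is

$$G(\varepsilon,x):=\int_{\mathbb R^n}H(x-|\varepsilon|y)\Phi(y)\,\mathrm dy, \tag{2.4}$$

whenever these integrals exist. In particular, $G(0,\cdot)=H$.

### 2.3. Generalized Jacobians

The following notions are needed only for Theorems 3.5 and 4.5. A locally Lipschitz map $H$ is differentiable almost everywhere, by Rademacher's theorem. Its generalized Jacobian $\partial H(x)$ is the convex hull of all limits of $H'(x^k)$ with $x^k\to x$ [2]. The map is *semismooth* at $x$ if it is directionally differentiable there and

$$H(x+w)-H(x)-Vw=o(\|w\|)\quad\text{as }w\to0,\ V\in\partial H(x+w). \tag{2.5}$$

It is *strongly semismooth* at $x$ if, in addition, this remainder is $O(\|w\|^2)$. See [9] and [6, Section 7.4] for equivalent definitions.

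## 3. Smoothing approximations

### 3.1. Smoothing functions of $\Pi_X$

**Assumption 3.1.** (i) The map $G:\mathbb R^{n+1}\to\mathbb R^n$ is continuous, is continuously differentiable on $\mathbb R_{++}\times\mathbb R^n$, and satisfies $G(0,\cdot)=\Pi_X$.

(ii) For all $\varepsilon>0$, $u,v\in\mathbb R^n$ and $j$, the vector $g:=G(\varepsilon,u)-G(\varepsilon,v)$ satisfies

$$\langle g,\,u-v-g\rangle_j\ge0. \tag{3.1}$$

In [14], $G$ is the convolution smoothing of $\Pi_X$, and part (i) is a standing hypothesis, stated before equation (3.19) there. Part (ii) is then automatic.

**Proposition 3.2.** *Inequality (3.1) holds if $G$ is given by (2.4) with $H=\Pi_X$.*

**Proof.** Let $D(y):=\Pi_X(u-\varepsilon y)-\Pi_X(v-\varepsilon y)$, so that $g=\int D\Phi$. Jensen's inequality and (2.3) give

$$\|g\|_j^2\le\int\|D\|_j^2\,\Phi\le\int\langle D,u-v\rangle_j\,\Phi=\langle g,u-v\rangle_j.\qquad\square$$

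### 3.2. The smoothing-nonsmooth reformulation

For $z=(\varepsilon,x)$, define

$$P(\varepsilon,x):=x-G(\varepsilon,x-F_\varepsilon(x)),\qquad Q(z):=\begin{pmatrix}\varepsilon\\ P(\varepsilon,x)\end{pmatrix}. \tag{3.2}$$

Since $P(0,\cdot)=W$, we have $Q(z)=0$ if and only if $\varepsilon=0$ and $x$ solves the VIP. In this subsection, Assumption 3.1 holds and $F$ is a continuously differentiable generalized $P_0$-function.

**Proposition 3.3.** *For every $\varepsilon>0$, the map $P(\varepsilon,\cdot)$ is injective and its Jacobian is everywhere nonsingular.*

**Proof.** For $x\neq y$, put

$$d:=x-y,\qquad f:=F_\varepsilon(x)-F_\varepsilon(y),\qquad p:=P(\varepsilon,x)-P(\varepsilon,y).$$

With $u=x-F_\varepsilon(x)$ and $v=y-F_\varepsilon(y)$, inequality (3.1) reads $\langle d-p,p-f\rangle_j\ge0$. Hence $\langle d,f\rangle_j\le\langle p,d+f\rangle_j$ for all $j$, and (2.2) gives

$$\varepsilon\min_{j:\,d_j\ne0}\|d\|_j^2\le\|p\|\,\|d+f\|. \tag{3.3}$$

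Thus $p\ne0$, which proves injectivity.

Suppose that $P'_x(\varepsilon,y)h=0$ with $h\ne0$, and take $x=y+th$ with $t\downarrow0$. The left side of (3.3) is a fixed positive multiple of $t^2$, whereas the right side is $o(t)\,O(t)$. This is impossible. $\square$

**Proposition 3.4.** *If the solution set of the VIP is nonempty and bounded, then for every $C>0$ the set*

$$N_C:=\{(\varepsilon,x)\mid 0<\varepsilon\le C,\ \|P(\varepsilon,x)\|^2\le C\varepsilon\}$$

*is bounded.*

**Proof.** Otherwise there are points $(\varepsilon_k,x^k)\in N_C$ with $\|x^k\|\to\infty$ and $\varepsilon_k\to\varepsilon_*\geq 0$. The residuals $r^k:=P(\varepsilon_k,x^k)$ are bounded.

*Case 1: $\varepsilon_*=0$.* Then $r^k\to0$. Choose a solution $x^*$ and a closed ball $B$ containing all solutions in its interior. The functions

$$\theta_k(x):=\|P(\varepsilon_k,x)-r^k\|^2$$

converge uniformly on $B$ to $\|W\|^2$, which vanishes at $x^*$ and has a positive minimum on the boundary of $B$. For large $k$, therefore, $\theta_k$ attains its minimum over $B$ at an interior point $w^k$. At that point,

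$$P'_x(\varepsilon_k,w^k)^{\mathrm T}\,[P(\varepsilon_k,w^k)-r^k]=0.$$

By Proposition 3.3, nonsingularity gives $P(\varepsilon_k,w^k)=r^k$, and injectivity gives $x^k=w^k\in B$. This contradicts $\|x^k\|\to\infty$.

*Case 2: $\varepsilon_*>0$.* The vectors $b^k:=r^k+G(\varepsilon_k,0)$ are bounded. With $u=x^k-F_{\varepsilon_k}(x^k)$ and $v=0$, we have $g=x^k-b^k$, so (3.1) reads

$$\langle x^k-b^k,\ b^k-F_{\varepsilon_k}(x^k)\rangle_j\ge0\quad\text{for all }j. \tag{3.4}$$

Pass to a subsequence along which $\|x^k\|_j\to\infty$ for all $j$ in a nonempty set $J$, while the other blocks stay bounded. Let $y^k$ agree with $b^k$ on the blocks in $J$ and with $x^k$ on the others. Then $\{y^k\}$ is bounded, and $y^k\ne x^k$ for large $k$. The index $j$ supplied by (2.2) for the pair $x^k,y^k$ must lie in $J$. By (2.2) and (3.4),

$$\varepsilon_k\|x^k-y^k\|_j^2\le\langle x^k-y^k,\ b^k-F_{\varepsilon_k}(y^k)\rangle_j.$$

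Consequently,

$$\varepsilon_k\min_{j\in J}\|x^k-y^k\|_j\le\|b^k-F_{\varepsilon_k}(y^k)\|.$$

The left side tends to infinity and the right side is bounded, which is again a contradiction. $\square$

### 3.3. Differentiability of the convolution

The next theorem shows that Assumption 3.1(i) holds for the convolution of $\Pi_X$ with any kernel having a finite first moment. It also treats together the bounded and unbounded supports of [14, Theorems 3.3 and 3.7]. The method, differentiating $H$ under the integral sign, is standard; see [1,3] for related results on gradients of smoothed functions.

**Theorem 3.5.** *Let $G$ be given by (2.4). Suppose either that $H$ is globally Lipschitz and $\int\|y\|\Phi(y)\,\mathrm dy<\infty$, or that $H$ is locally Lipschitz and $\Phi$ has bounded support. Then the following hold.*

(i) *$G$ is locally Lipschitz, and globally so if $H$ is. It is continuously differentiable on $\mathbb R_{++}\times\mathbb R^n$, where*

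$$G'(\varepsilon,x)(\tau,h)=\int H'(x-\varepsilon y)(h-\tau y)\Phi(y)\,\mathrm dy. \tag{3.5}$$

(ii) *For $\varepsilon>0$, the matrix $G'_x(\varepsilon,x)$ has norm at most $L$ if $H$ is $L$-Lipschitz. It is positive semidefinite (definite) if $H$ is monotone (strongly monotone), and symmetric if $H$ is a gradient.*

(iii) *Every cluster point of $G'_x(\varepsilon,x')$ as $\varepsilon\downarrow0$, $x'\to x$ lies in $\partial H(x)$. So does the matrix formed by the last $n$ columns of any element of $\partial G(0,x)$.*

(iv) *If $H$ is semismooth at $x$, then, as $(\varepsilon,d)\to0$ with $\varepsilon>0$,*

$$G(\varepsilon,x+d)-G(0,x)-G'(\varepsilon,x+d)(\varepsilon,d)=o(\|(\varepsilon,d)\|). \tag{3.6}$$

*The remainder is $O(\|(\varepsilon,d)\|^2)$ if $H$ is strongly semismooth at $x$ and $\int\|y\|^2\Phi(y)\,\mathrm dy<\infty$.*

**Proof.** If $\Phi$ has bounded support, then on each bounded set $G$ depends only on the values of $H$ in some ball. After multiplying $H$ by a smooth cutoff equal to one on a larger ball, we may therefore prove (i), (iii) and (iv) assuming that $H$ is globally $L$-Lipschitz.

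(i) Clearly $\|G(\varepsilon,x)-G(\varepsilon',x')\|\le L\|x-x'\|+L|\varepsilon-\varepsilon'|\int\|y\|\Phi$. Fix $\varepsilon>0$ and $x$. For almost every $y$, the map $H$ is differentiable at $w=x-\varepsilon y$, so

$$\frac{\|H(w+h-\tau y)-H(w)-H'(w)(h-\tau y)\|}{\|(\tau,h)\|}\to0\quad\text{as }(\tau,h)\to0.$$

The quotient is at most $2L(1+\|y\|)$, and dominated convergence proves (3.5).

Each entry of $G'$ is a finite sum of integrals

$$\int a(x-\varepsilon y)K(y)\,\mathrm dy=\varepsilon^{-n}\int a(w)K\big((x-w)/\varepsilon\big)\,\mathrm dw$$

with $a\in L^\infty$ and $K\in L^1$. The right side is continuous in $(\varepsilon,x)$ when $K$ is continuous with compact support. Approximating $K$ in $L^1$ approximates the left side uniformly, so $G'$ is continuous.

(ii) By (3.5), $G'_x$ is an average of matrices $H'(w)$. Each of these has the stated property, with a common modulus in the strongly monotone case.

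(iii) Since $\partial H(x)$ is convex,

$$\operatorname{dist}\big(G'_x(\varepsilon,x'),\partial H(x)\big)\le\int\operatorname{dist}\big(H'(x'-\varepsilon y),\partial H(x)\big)\Phi(y)\,\mathrm dy.$$

Along any sequence with $\varepsilon\downarrow0$ and $x'\to x$, the distance in the integrand is bounded and tends to zero for almost every $y$. This proves the first assertion. At a point $(\varepsilon,x')$ where $G$ is differentiable, $G'_x$ equals $G'_x(|\varepsilon|,x')$ if $\varepsilon\ne0$ and $H'(x')$ if $\varepsilon=0$. Taking limits and convex combinations proves the second.

(iv) Put $R(w):=H(x+w)-H(x)-H'(x+w)w$ wherever the derivative exists. By (3.5), the left side of (3.6) equals $\int R(d-\varepsilon y)\Phi(y)\,\mathrm dy$. We have

$$\|R(w)\|\le2L\|w\|,\qquad \|d-\varepsilon y\|\le(1+\|y\|)\|(\varepsilon,d)\|,$$

and $R(w)=o(\|w\|)$ by (2.5). Dominated convergence gives (3.6). In the strongly semismooth case, the quadratic bound near zero and the linear bound elsewhere give a constant $c$ with $\|R(w)\|\le c\|w\|^2$ wherever $R$ is defined. Integrating this bound completes the proof. $\square$

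## 4. Algorithm and its convergence

The basic analysis of the algorithm applies to any map $Q(\varepsilon,x)=(\varepsilon,P(\varepsilon,x))$ with the following properties.

**Assumption 4.1.** $Q$ is continuous on $\mathbb R^{n+1}$, and is continuously differentiable with nonsingular Jacobian on $\mathbb R_{++}\times\mathbb R^n$.

Fix $\bar\varepsilon>0$ and $\gamma\in(0,1)$ with $\kappa:=1-\gamma\bar\varepsilon>0$. Put

$$\bar z:=(\bar\varepsilon,0),\qquad\psi(z):=\|Q(z)\|^2,\qquad\beta(z):=\gamma\min\{1,\psi(z)\}.$$

For $z=(\varepsilon,x)$ with $\varepsilon>0$, the Newton direction is

$$\Delta(z):=Q'(z)^{-1}[\beta(z)\bar z-Q(z)]. \tag{4.1}$$

**Algorithm 4.2** ([10]; [14, Algorithm 4.2]).

*Step 0.* Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $x^0\in\mathbb R^n$. Set $z^0:=(\bar\varepsilon,x^0)$ and $k:=0$.

*Step 1.* Stop if $Q(z^k)=0$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

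$$\psi(z^k+t\Delta(z^k))\le(1-2\sigma\kappa t)\psi(z^k). \tag{4.2}$$

*Step 3.* Set $z^{k+1}:=z^k+t_k\Delta(z^k)$, increase $k$ by one, and return to Step 1.

The following result is due to Qi, Sun and Zhou [10]. We include a proof.

**Theorem 4.3.** *Under Assumption 4.1, Algorithm 4.2 generates an infinite sequence $z^k=(\varepsilon_k,x^k)$ along which $\psi$ decreases and*

$$0<\beta(z^k)\bar\varepsilon\le\varepsilon_k\le\bar\varepsilon. \tag{4.3}$$

*Every accumulation point of this sequence is a zero of $Q$.*

**Proof.** Let $z=(\varepsilon,x)$ with $\varepsilon>0$. Then $\psi(z)\ge\varepsilon^2>0$, so $\beta(z)\varepsilon\le\gamma\psi(z)$ and

$$\psi'(z)\Delta(z)=2\beta(z)\varepsilon\bar\varepsilon-2\psi(z)\le-2\kappa\psi(z).$$

It follows that

$$\psi(z+t\Delta(z))<(1-2\sigma\kappa t)\psi(z)\quad\text{for all sufficiently small }t>0. \tag{4.4}$$

Now (4.3) holds for $k=0$. If it holds for some $k$, the algorithm does not stop, and $t_k$ exists by (4.4). The first row of the Newton equation gives

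$$\varepsilon_{k+1}=(1-t_k)\varepsilon_k+t_k\beta(z^k)\bar\varepsilon\in[\beta(z^k)\bar\varepsilon,\ \bar\varepsilon].$$

Since $\psi$ decreases, $0<\beta(z^{k+1})\le\beta(z^k)$. Thus (4.3) holds for $k+1$.

Let $\tilde z=(\tilde\varepsilon,\tilde x)$ be an accumulation point, so that $\psi(z^k)\downarrow\psi(\tilde z)$. Suppose that $\psi(\tilde z)>0$. Then $\tilde\varepsilon>0$ by (4.3), and the strict inequality (4.4) holds at $\tilde z$ for some $t=\delta^l$. By continuity it holds, with this same $t$, in a neighborhood of $\tilde z$. Hence $t_k\ge\delta^l$ for infinitely many $k$, and (4.2) forces $\psi(z^k)\to0$, a contradiction. $\square$

We can now prove the main result, which contains [14, Theorem 4.4].

**Theorem 4.4.** *Suppose that $X$ has the form (2.1), that $F$ is a continuously differentiable generalized $P_0$-function, and that the solution set of the VIP is nonempty and bounded. Let $Q$ be given by (3.2), where $G$ satisfies Assumption 3.1. In particular, $G$ may be any convolution smoothing of $\Pi_X$ that is continuous on $\mathbb R^{n+1}$ and continuously differentiable for $\varepsilon>0$. Then Algorithm 4.2 generates a bounded infinite sequence, and each of its accumulation points has the form $(0,x^*)$ with $x^*$ a solution of the VIP.*

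**Proof.** The convolution case is covered by Proposition 3.2. The matrix $Q'$ is block triangular with diagonal blocks $1$ and $P'_x$, so Assumption 4.1 follows from Proposition 3.3. By Theorem 4.3, only boundedness remains to be shown. With $M:=\max\{1,\psi(z^0)\}$, the decrease of $\psi$ and (4.3) give

$$\|P(z^k)\|^2\le\psi(z^k)\le M\min\{1,\psi(z^k)\}\le\frac{M}{\gamma\bar\varepsilon}\,\varepsilon_k.$$

Thus all iterates lie in $N_C$ with $C=\max\{\bar\varepsilon,M/(\gamma\bar\varepsilon)\}$. This set is bounded by Proposition 3.4. $\square$

For completeness, we prove the local result [14, Theorem 4.5], following the approach of [10].

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $z^*=(0,x^*)$ be an accumulation point of the iterates. Suppose that $Q$ is Lipschitz near $z^*$, that all elements of $\partial Q(z^*)$ are nonsingular, and that*

$$\rho(z):=Q(z)-Q'(z)(z-z^*)=o(\|z-z^*\|)\quad\text{as }z\to z^*,\ \varepsilon>0. \tag{4.5}$$

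*Then $z^k\to z^*$, with $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\varepsilon_{k+1}=o(\varepsilon_k)$. If $\rho(z)=O(\|z-z^*\|^2)$, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$ and $\varepsilon_{k+1}=O(\varepsilon_k^2)$.*

**Proof.** Consider $z$ near $z^*$ with $\varepsilon>0$. The matrices $Q'(z)$ are bounded, and their cluster points as $z\to z^*$ lie in $\partial Q(z^*)$. Hence their inverses are bounded too. By (4.5), $\psi(z)$ lies between two positive constant multiples of $\|z-z^*\|^2$.

The point $z^+:=z+\Delta(z)$ has positive first coordinate $\beta(z)\bar\varepsilon$, and

$$z^+-z^*=Q'(z)^{-1}[\beta(z)\bar z-\rho(z)]=O\big(\|z-z^*\|^2+\|\rho(z)\|\big). \tag{4.6}$$

In particular, $\psi(z^+)=o(\psi(z))$. So, in a small ball around $z^*$, the unit step passes (4.2) and at least halves the distance to $z^*$. Some iterate enters this ball. Therefore $z^k\to z^*$, and (4.6) gives both rates for $z^k$.

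For large $k$ we have $\varepsilon_{k+1}=\gamma\bar\varepsilon\,\psi(z^k)$, which is comparable to $\|z^k-z^*\|^2$. This gives both rates for $\varepsilon_k$. $\square$

**Remark.** Let $Q$ be given by (3.2), with $G$ the convolution of $\Pi_X$ with a kernel having a finite first moment. Then $Q$ is locally Lipschitz, and (4.5) holds if $\Pi_X$ is semismooth at $x^*-F(x^*)$. Indeed, put $u(z):=x-F_\varepsilon(x)$ and $d:=u(z)-u(z^*)$. Then $d=u'(z)(z-z^*)+o(\|z-z^*\|)$, and (4.5) follows from (3.6), the chain rule and the boundedness of $G'$. The same calculation gives the quadratic estimate if $\Pi_X$ is strongly semismooth at that point, $F'$ is Lipschitz near $x^*$, and the kernel has a finite second moment. In [14] the quadratic estimate for the convolution was obtained only for kernels with bounded support.

## 5. Concluding remarks

We have proved the global convergence theorem of [14] without generalized Jacobians, quasi $P_0$-matrices, degree theory or the mountain pass theorem. Apart from regularity and $G(0,\cdot)=\Pi_X$, the only property of the smoothing that enters is (3.1).

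The statement of [14, Theorem 4.4] also lists the condition that $G'_x$ be symmetric and positive semidefinite with norm at most one. Our proof does not use it. For a smoothing that is not a convolution, this condition implies (3.1) whenever the $j$th block of $G(\varepsilon,u)$ depends only on $\varepsilon$ and $u_j$, which is automatic for $m=1$. Indeed, integration along a segment gives $g_j=A_j(u_j-v_j)$, where $A_j$ is symmetric with eigenvalues in $[0,1]$. Then $A_j-A_j^2$ is positive semidefinite, which yields (3.1). Hence Theorem 4.4 covers these smoothings as well, provided they satisfy Assumption 3.1(i).

Outside the convolution setting of [14], some compatibility with the blocks is necessary. Take $X=\mathbb R\times\mathbb R$, $F(x)=(x_1,4x_1+x_2)$ and

$$G(\varepsilon,u)=u-\frac{|\varepsilon|}{1+\varepsilon^2}(u_1+u_2)(1,1).$$

Here $F$ is a generalized $P_0$-function, the VIP has the unique solution $0$, and $G$ satisfies Assumption 3.1(i) and the Jacobian condition above. However, the linear map $P(1,\cdot)$ annihilates $(1,-1)$. For $\bar\varepsilon=1$, the first Newton matrix is therefore singular.
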